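# Bipartite Ranking through Univariate Loss: The Exact Regret Bound for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kotłowski, Dembczyński and Hüllermeier bounded the rank regret of a classifier by a constant times the square root of its balanced exponential or logistic regret. Such a bound is dictated by the worst distribution. In this paper, we determine the best possible bound for *each* distribution with an atomless marginal, and for every continuous monotone loss. It is given by the polygons inscribed in the optimal ROC curve, and it remains an upper bound when there are atoms. For the exponential and logistic losses, we deduce the exact trade-off between classification regret, rank regret and Bayes rank risk. In particular, the original constants $3/\sqrt2$ and $2$ can be replaced by $\sqrt{8/3}\,S^{3/4}$ and $\sqrt{4S(1+S)/3}$, where $S\le1$ is the sum of the rank risks of the classifier and the Bayes ranker. Both factors are optimal for every $S$. Under the usual low-noise condition, we also raise the known exponent $(1+\alpha)/(2+\alpha)$ to the optimal value $(1+\alpha)/2$.

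## 1. Introduction

The aim of bipartite ranking is to score instances so that positive ones come before negative ones. Performance is measured by the rank risk, $1-\mathrm{AUC}$. Although this criterion involves pairs, the scores are often learned by minimizing a univariate classification loss. Kotłowski et al. (2011, Theorem 4.1) justified this practice by proving that, for the class-balanced exponential and logistic losses,

$$\mathrm{Reg}_{\rm rank}(c)\le \tfrac{3}{\sqrt2}\sqrt{\mathrm{Reg}_{\exp}(c)},\qquad \mathrm{Reg}_{\rm rank}(c)\le 2\sqrt{\mathrm{Reg}_{\log}(c)}. \tag{1}$$

Agarwal (2014) obtained square-root bounds for all strongly proper losses, without balancing. Building on Clémençon & Robbiano (2011), she also reached the exponent $(1+\alpha)/(2+\alpha)$ under a low-noise condition with parameter $\alpha<1$. Bao (2023) and Bao & Takatsu (2024) treated general proper losses through their moduli of convexity. Mao et al. (2025) related univariate to pairwise surrogate regret, allowing restricted classes and non-constant factors. All of these works pass through an intermediate quantity, either a pairwise surrogate or a norm of the error in the conditional probability. They do not identify the worst rank regret that is actually possible on a given problem.

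We therefore ask: given a distribution and a loss, how badly can a classifier with classification regret below $\varepsilon$ rank? Our main result answers this question exactly (Section 3). It suffices to consider classifiers that cut the optimal ranking into consecutive blocks and reverse each block. From this we derive a strengthening of (1) that is optimal at every level of Bayes risk (Section 4), and the optimal low-noise exponents (Section 5).

The proof borrows two classical devices. One is the passage to the ROC convex hull, or isotonic regression (Barlow et al., 1972; Fawcett & Niculescu-Mizil, 2007). The other is to slide a vertex of a polygon parallel to the chord joining its neighbors (Mahler, 1939; Rogers & Shephard, 1958). Related optimization problems under majorization constraints are studied by Kleiner et al. (2021). Xu & Tan (2026) give sharp bounds on the AUC hidden inside prescribed bins in terms of within-bin Brier information. There the bins are fixed and the distribution varies, whereas we fix the distribution and show that bins are extremal among all classifiers.

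## 2. Setting and Problem Statement

Let $P$ be a distribution on $X\times\{-1,1\}$ with marginal $\mu$, conditional probability $\eta(x)=P(y=1\mid x)$ and prior $p=P(y=1)\in(0,1)$. Write $\kappa=p(1-p)$. A *classifier* is a measurable function $c\colon X\to\mathbb R$.

We call a loss $\ell\colon\{-1,1\}\times\mathbb R\to[0,\infty)$ *monotone* if it is continuous, $\ell(1,\cdot)$ is non-increasing and $\ell(-1,\cdot)$ is non-decreasing. This covers every continuous non-increasing margin loss, convex or not, with any class weights. Put

$$C(q,z)=q\,\ell(1,z)+(1-q)\,\ell(-1,z),\qquad H(q)=\inf_z C(q,z).$$

The function $H$ is concave and continuous on $[0,1]$. The risk of $c$ is $L_\ell(c)=\mathbb E\,C(\eta(x),c(x))$, the Bayes risk is $L_\ell^*=\mathbb E\,H(\eta(x))$, and $\mathrm{Reg}_\ell(c)=L_\ell(c)-L^*_\ell$.

### 2.1. Ranking

The rank risk $L_{\rm rank}(c)$ is the probability that a random positive instance scores below an independent negative one, with ties counting one half. Let $L^*_{\rm rank}$ be its minimum and $\mathrm{Reg}_{\rm rank}(c)=L_{\rm rank}(c)-L^*_{\rm rank}$. With primes denoting values at an independent copy of $x$, it is known (Clémençon et al., 2008; Agarwal, 2014) that

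$$\mathrm{Reg}_{\rm rank}(c)=\frac1\kappa\,\mathbb E\Big[(\eta-\eta')_+\big(\mathbb 1[c<c']+\tfrac12\mathbb 1[c=c']\big)\Big], \tag{2}$$

$$L^*_{\rm rank}=\frac1{2\kappa}\,\mathbb E\min\{\eta(1-\eta'),\,\eta'(1-\eta)\}. \tag{3}$$

Let $Q\colon[0,1]\to[0,1]$ be the non-increasing rearrangement of $\eta$, and let $\Gamma(t)=\int_0^tQ$. The graph of $\Gamma$ is the optimal ROC curve after a linear change of coordinates. It is concave, and $\int_A\eta\,d\mu\le\Gamma(\mu(A))$ for every measurable $A$.

For a non-increasing $h\colon[0,1]\to[0,1]$ with $F(t)=\int_0^th$, we will repeatedly use

$$\iint(h(s)-h(t))_+\,ds\,dt=\int_0^1(1-2t)h(t)\,dt=2\int_0^1F-F(1)\le\sqrt{\frac{\operatorname{Var}h}{3}}. \tag{4}$$

The equalities follow from Fubini's theorem and integration by parts. The inequality, a classical bound on Gini's mean difference, is Cauchy–Schwarz.

### 2.2. Problem Statement

Our goal is to determine

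$$\omega_{P,\ell}(\varepsilon)=\sup\{\mathrm{Reg}_{\rm rank}(c):\ \mathrm{Reg}_\ell(c)<\varepsilon\},\qquad\varepsilon>0.$$

Every bound on the rank regret in terms of the classification regret is an upper estimate of this function.

## 3. The Case of a Fixed Distribution

By a *partition* $\Pi$ we mean a division of $[0,1]$ into finitely many intervals of positive length. For an interval $I$ of length $m_I$, on which $Q$ has mean $q_I$, define

$$G(I)=\frac1\kappa\iint_{I\times I}(Q(s)-Q(t))_+\,ds\,dt,\qquad J(I)=m_IH(q_I)-\int_IH(Q).$$

Thus $G(I)$ is the rank regret caused by reversing the block $I$, and $J(I)$ is the classification regret caused by giving it a single score. Let $G(\Pi)$ and $J(\Pi)$ be the sums over $I\in\Pi$.

Let $\Gamma_\Pi$ interpolate $\Gamma$ linearly between the cut points of $\Pi$. Then

$$G(\Pi)=\frac2\kappa\int_0^1(\Gamma-\Gamma_\Pi),\qquad J(\Pi)=\int_0^1H(\Gamma_\Pi')-L^*_\ell. \tag{5}$$

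For the first identity, apply (4) to $Q$ and to $\Gamma_\Pi'$ and subtract. Pairs from different intervals cancel.

### 3.1. Reduction to Inscribed Polygons

Call $F\colon[0,1]\to\mathbb R$ an *admissible polygon* if it is concave, consists of finitely many linear pieces, and satisfies $F(0)=0$, $F(1)=p$ and $F\le\Gamma$. Its slopes then lie in $[0,1]$. A *corner* is a point of $(0,1)$ where the slope changes.

**Lemma 3.1.** *Let $\ell$ be monotone and let $c$ take finitely many values. Then there is an admissible polygon $F$ with*

$$L_\ell(c)\ge\int_0^1H(F'),\qquad \mathrm{Reg}_{\rm rank}(c)\le\frac2\kappa\int_0^1(\Gamma-F).$$

*Proof.* Let $z_1>\dots>z_n$ be the values that $c$ takes with positive probability. Put $t_0=0$ and $t_j=\mu(c\ge z_j)$. Let $F_c$ interpolate linearly the origin and the points $\big(t_j,\int_{c\ge z_j}\eta\,d\mu\big)$, and let $F$ be its least concave majorant. These points lie on or below the concave function $\Gamma$, so $F$ is admissible.

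The numbers $\theta_j=\ell(-1,z_j)-\ell(1,z_j)$ are non-increasing in $j$. The numbers $d_j=F(t_j)-F_c(t_j)$ are non-negative, with $d_0=d_n=0$. Since $C(q,z_j)=\ell(-1,z_j)-q\theta_j$,

$$L_\ell(c)=\sum_j\int_{t_{j-1}}^{t_j}C(F_c',z_j)=\sum_j\int_{t_{j-1}}^{t_j}C(F',z_j)+\sum_j\theta_j(d_j-d_{j-1}).$$

The last sum equals $\sum_{j<n}(\theta_j-\theta_{j+1})d_j\ge0$, and $C(F',z_j)\ge H(F')$. This proves the first inequality.

The corners of $F$ are among the $t_j$, and $F=F_c$ there. The linear pieces of $F$ therefore split $X$, up to a null set, into sets $A_1,\dots,A_k$ such that $c$ is strictly larger on $A_i$ than on $A_j$ for $i<j$. The length $m_i$ of the $i$-th piece is $\mu(A_i)$, and its slope $q_i$ is the mean of $\eta$ on $A_i$.

For $i<j$, pairs in $A_i\times A_j$ contribute nothing to (2). They contribute at least $m_im_j(q_i-q_j)$ to $\mathbb E(\eta-\eta')_+$. Applying (4) to $Q$ and $F'$, we get

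$$\kappa\,\mathrm{Reg}_{\rm rank}(c)\le\mathbb E(\eta-\eta')_+-\sum_{i<j}m_im_j(q_i-q_j)=\Big(2\int\Gamma-p\Big)-\Big(2\int F-p\Big).\qquad\square$$

The key step is to move all corners onto $\Gamma$ without changing the area or increasing the risk.

**Lemma 3.2.** *For every admissible polygon $F$ there is a partition $\Pi$ with $\int\Gamma_\Pi=\int F$ and $\int H(\Gamma'_\Pi)\le\int H(F')$.*

*Proof.* If $F=\Gamma$ at all corners, then $F$ is itself of the form $\Gamma_\Pi$. Otherwise take a corner $t$ with $F(t)<\Gamma(t)$, and let $a<t<b$ be the adjacent corners or end points. Let $\Lambda$ be the affine function agreeing with $F$ at $a$ and $b$, let $q$ be its slope, and put $d=F(t)-\Lambda(t)>0$.

For $s\in(a,b)$, obtain $F_s$ by moving the vertex $(t,F(t))$ to $(s,\Lambda(s)+d)$. The triangle above $\Lambda$ keeps its area, so $\int F_s=\int F$. Since $\Gamma$ is concave, $F_s$ is admissible exactly when

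1. $\Lambda(s)+d\le\Gamma(s)$;
2. $q+d/(s-a)\le F'(a-)$, if $a>0$;
3. $q-d/(b-s)\ge F'(b+)$, if $b<1$.

Each condition defines a relatively closed subinterval of $(a,b)$ containing $t$. Values of $s$ near $a$ violate condition 2 if $a>0$. If $a=0$, they violate condition 1, because $\Gamma(0)=\Lambda(0)$. The same reasoning applies near $b$. Hence the admissible values form a compact interval $[s_-,s_+]\subset(a,b)$, and at each of its ends one of the conditions holds with equality.

Up to a term independent of $s$, the integral $\int H(F_s')$ equals

$$(s-a)\,H\Big(q+\frac d{s-a}\Big)+(b-s)\,H\Big(q-\frac d{b-s}\Big).$$

This is concave in $s$, because the perspective $(u,v)\mapsto uH(v/u)$ of a concave function is concave. So $\int H(F_s')\le\int H(F')$ for some $s\in\{s_-,s_+\}$, and we replace $F$ by this $F_s$.

Now either the moved vertex lies on $\Gamma$, or one of $a,b$ has ceased to be a corner. The number of corners plus the number of corners strictly below $\Gamma$ has therefore decreased. After finitely many steps, all corners lie on $\Gamma$. $\square$

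### 3.2. Regret Bound

**Theorem 3.1.** *Let $P$ be any distribution and $\ell$ any monotone loss.*

*(a) If $\mathrm{Reg}_\ell(c)<\varepsilon$ and $0<r<\mathrm{Reg}_{\rm rank}(c)$, then some partition has $J(\Pi)<\varepsilon$ and $G(\Pi)=r$.*

*(b) If $\mu$ is atomless and $J(\Pi)<\varepsilon$, then some classifier has $\mathrm{Reg}_\ell(c)<\varepsilon$ and $\mathrm{Reg}_{\rm rank}(c)=G(\Pi)$.*

*Consequently, for every $\varepsilon>0$,*

$$\omega_{P,\ell}(\varepsilon)\le\sup\{G(\Pi):\ J(\Pi)<\varepsilon\}, \tag{6}$$

*with equality whenever $\mu$ is atomless.*

*Proof.* (a) Let $c_n=\operatorname{sgn}(c)\min\{n,\lfloor n|c|\rfloor/n\}$. Each $c_n$ takes finitely many values, $c_n\to c$, and $\ell(y,c_n)\le\ell(y,0)+\ell(y,c)$. Ties of $c$ are ties of $c_n$, and each strict comparison is preserved for large $n$. By dominated convergence, both regrets of $c_n$ tend to those of $c$. Lemmas 3.1 and 3.2, applied to $c_n$ for large $n$, and (5) now give a partition with $J(\Pi)<\varepsilon$ and $G(\Pi)>r$.

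To reach $r$ exactly, fix an integer $N>1/(\kappa r)$. For $\tau\in[0,1]$, let $\Pi_\tau$ be $\Pi$ with the additional cut points $\tau j/N$, $1\le j\le N$. Jensen's inequality gives $J(\Pi_\tau)\le J(\Pi)$. The function $G(\Pi_\tau)$ is continuous in $\tau$, with $G(\Pi_0)>r$ and $G(\Pi_1)\le1/(\kappa N)<r$. It therefore takes the value $r$.

(b) On an atomless probability space there is a uniformly distributed $T\colon X\to[0,1]$ with $\eta=Q(T)$ almost surely (Ryff's theorem; Bennett & Sharpley, 1988, Chapter 2, Section 7). List the intervals of $\Pi$ from left to right as $I_1,\dots,I_k$, with lengths $m_i$ and means $q_1\ge\dots\ge q_k$.

Fix $0<\delta<\varepsilon-J(\Pi)$ and a finite set $Z\subset\mathbb R$ with $\min_{z\in Z}C(q_i,z)\le H(q_i)+\delta$ for all $i$. Let $z_i$ be the largest minimizer of $C(q_i,\cdot)$ in $Z$. For $z>z'$, the difference $C(q,z)-C(q,z')$ is non-increasing in $q$, and hence $z_1\ge\dots\ge z_k$. For $\tau>0$, set

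$$c_\tau(x)=z_i+\tau\,(T(x)-2i)\quad\text{when }T(x)\in I_i.$$

This classifier orders the blocks correctly and reverses each of them, so $\mathrm{Reg}_{\rm rank}(c_\tau)=G(\Pi)$ by (2). As $\tau\to0$, its classification regret tends to $\sum_im_iC(q_i,z_i)-L^*_\ell\le J(\Pi)+\delta<\varepsilon$. $\square$

**Remark.** No concave envelope is taken in (6). This is needed in the next section, where the rank regret on separable problems turns out to be at most *quadratic* in the exponential regret.

## 4. Exponential and Logistic Loss

We now consider $\ell(y,z)=e^{-yz}$ and $\ell(y,z)=\log(1+e^{-yz})$, for which

$$H_{\exp}(q)=2\sqrt{q(1-q)},\qquad H_{\log}(q)=-q\log q-(1-q)\log(1-q).$$

Exchanging the labels and negating $c$ if necessary, we assume $p\le1/2$. Write

$$R=L_{\rm rank}(c)-L^*_{\rm rank},\qquad S=L_{\rm rank}(c)+L^*_{\rm rank}.$$

Since $L^*_{\rm rank}\le L_{\rm rank}(-c)=1-L_{\rm rank}(c)$, we have $0\le R\le S\le1$.

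### 4.1. Regret Bound

We first describe the least possible cost of one block. For $a\in(0,1)$ and $g\in[0,1]$, let

$$\psi_\ell(a,g)=\min\Big\{H(a)-\int_0^1H(h):\ \int_0^1h=a,\ \int_0^1(1-2t)h(t)\,dt=a(1-a)g\Big\},$$

where $h$ ranges over non-increasing functions $[0,1]\to[0,1]$. The function $(1-g)a+g\,\mathbb 1[t<a]$ is feasible. Helly's selection theorem shows that the minimum is attained and is lower semicontinuous in $g$. The objective is convex and the constraints are linear, so $\psi_\ell(a,\cdot)$ is convex. Also $\psi_\ell(a,0)=0$.

We will need to vary the class weights within a block. For a pair $f=(f_+,f_-)$ of probability densities and weights $u,v>0$, put $a=u/(u+v)$, $f_a=af_++(1-a)f_-$, and

$$D_f(u,v)=(u+v)\Big[H(a)-\int H\Big(\frac{af_+}{f_a}\Big)f_a\Big],\qquad g_f=\iint\big(f_+(s)f_-(t)-f_-(s)f_+(t)\big)_+\,ds\,dt .$$

The bracket is the statistical information of the pair (see Reid & Williamson, 2011). We have

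$$(u+v)\,\psi_\ell(a,g)=\min\{D_f(u,v):\ g_f=g\}. \tag{7}$$

Indeed, by (4), the non-increasing rearrangement of $af_+/f_a$ under $f_a$ is feasible for $(a,g_f)$. Conversely, each feasible $h$ arises from $f=(h/a,(1-h)/(1-a))$. Exchanging $f_+$ and $f_-$ in (7) shows that $\psi_\ell(a,g)=\psi_\ell(1-a,g)$.

For the exponential and logistic losses, respectively,

$$D_f(u,v)=2\sqrt{uv}\Big(1-\int\sqrt{f_+f_-}\Big),\qquad D_f(u,v)=u\,\mathrm{KL}(f_+\|f_a)+v\,\mathrm{KL}(f_-\|f_a). \tag{8}$$

**Lemma 4.1.** *We have*

$$\psi_{\exp}(a,g)\ge\tfrac34\sqrt{a(1-a)}\,g^2,\qquad\psi_{\log}(a,g)\ge\tfrac32\,a(1-a)\,g^2.$$

*For fixed $a$, the ratio of the two sides of each inequality tends to $1$ as $g\to0$.*

*Proof.* By (7) and (8), $\psi_{\exp}(a,g)=2\sqrt{a(1-a)}\,\psi_{\exp}(\frac12,g)$. At $a=\frac12$, every feasible $h$ has $\operatorname{Var}h\ge3g^2/16$ by (4). Since $1-H_{\exp}(q)\ge2(q-\frac12)^2$, we get $\psi_{\exp}(\frac12,g)\ge3g^2/8$.

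For the logistic loss, let $W(t)=1-2t$. Then $\int_0^1e^{\beta W}=\sinh(\beta)/\beta\le e^{\beta^2/6}$. For any density $\phi$ on $[0,1]$, the Gibbs variational inequality gives

$$\mathrm{KL}(\phi\|1)\ge\sup_\beta\Big[\beta\int W\phi-\frac{\beta^2}6\Big]=\frac32\Big(\int W\phi\Big)^2.$$

For feasible $h$, the mean of $W$ is $(1-a)g$ under $h/a$ and $-ag$ under $(1-h)/(1-a)$. By (8), the objective is at least $\frac32[a(1-a)^2+(1-a)a^2]g^2=\frac32a(1-a)g^2$.

Finally, $h=a+3a(1-a)gW$ is feasible for $g\le1/3$. By Taylor's formula, its objective is $(1+o(1))\frac32a^2(1-a)^2|H''(a)|g^2$, which matches both lower bounds. $\square$

**Lemma 4.2.** *For both losses, $D_f$ is homogeneous of degree one and non-decreasing in each argument. On a compact arc of a hyperbola $uv=\mathrm{const}$, it attains its minimum at an end point.*

*Proof.* Homogeneity holds by definition, and (8) settles the exponential loss. For the logistic loss, assume $f_+\ne f_-$, as otherwise $D_f=0$. The ratios $f_\pm/f_a$ are bounded locally uniformly in $(u,v)$, so we may differentiate under the integral:

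$$\partial_uD_f=\mathrm{KL}(f_+\|f_a)\ge0,\qquad\partial_vD_f=\mathrm{KL}(f_-\|f_a)\ge0.$$

Let $\chi_\pm=\int f_\pm^2/f_a-1>0$ and $V=ua\chi_+=v(1-a)\chi_-$. These two expressions agree because each is $u+v$ times the variance of $af_+/f_a$ under $f_a$. Differentiating again and using homogeneity,

$$u^2\partial^2_{uu}D_f=v^2\partial^2_{vv}D_f=-uv\,\partial^2_{uv}D_f=-V.$$

Put $\varphi(t)=D_f(ue^t,ve^{-t})$, $A_+=u\,\partial_uD_f$ and $A_-=v\,\partial_vD_f$. Then

$$\varphi'(0)=A_+-A_-,\qquad\varphi''(0)=A_++A_--4V.$$

Since $\mathrm{KL}(f_\pm\|f_a)\le\log(1+\chi_\pm)<\chi_\pm$, we have $A_+<V/a$ and $A_-<V/(1-a)$. If $\varphi'(0)=0$, it follows that $A_+=A_-<V/\max\{a,1-a\}\le2V$, so $\varphi''(0)<0$. As $(u,v)$ was arbitrary, there is no local minimum in the interior of an arc. $\square$

**Theorem 4.1.** *Let $\ell$ be the exponential or logistic loss, and let $R>0$. With $m=1-p+pS$ and $a=pS/m$,*

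$$\mathrm{Reg}_\ell(c)\ge m\,\psi_\ell(a,R/S). \tag{9}$$

*For all $0<p\le\frac12$ and $0<R\le S\le1$, the right-hand side is the infimum of $\mathrm{Reg}_\ell(c)$ over all pairs $(P,c)$ with these values of $p,R,S$. In particular,*

$$\mathrm{Reg}_{\rm rank}(c)^2\le\frac{4\,S^{3/2}}{3\sqrt{p(1-p)}}\,\mathrm{Reg}_{\exp}(c),\qquad \mathrm{Reg}_{\rm rank}(c)^2\le\frac{2S(1-p+pS)}{3p(1-p)}\,\mathrm{Reg}_{\log}(c), \tag{10}$$

*and neither coefficient can be decreased for any such $p$ and $S$.*

*Proof.* We may assume $\mathrm{Reg}_\ell(c)<\infty$. Take $\varepsilon>\mathrm{Reg}_\ell(c)$ and $r\in(0,R)$, and let $\Pi$ be given by Theorem 3.1(a). For an interval $I$, put

$$\pi_I^+=\frac1p\int_IQ,\qquad\pi_I^-=\frac1{1-p}\int_I(1-Q),\qquad\rho_I=\frac1\kappa\iint_{s<t,\ s,t\in I}(1-Q(s))\,Q(t)\,ds\,dt,$$

and $S_I=\pi_I^+\pi_I^-$. Splitting $I\times I$ along its diagonal gives $S_I=2\rho_I+G(I)$. By (3), $\sum_{I\in\Pi}\rho_I\le\rho_{[0,1]}=L^*_{\rm rank}$. Hence

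$$\sum_{I\in\Pi}S_I\le2L^*_{\rm rank}+r\le S. \tag{11}$$

Intervals with $S_I=0$ have $G(I)=J(I)=0$ and can be ignored. On any other interval, consider the densities $f_+=Q/(p\pi_I^+)$ and $f_-=(1-Q)/((1-p)\pi^-_I)$. Then $G(I)=S_Ig_f$ and

$$J(I)=D_f\big(p\pi_I^+,(1-p)\pi_I^-\big)=S_I\,D_f\Big(\frac p{\pi_I^-},\frac{1-p}{\pi_I^+}\Big).$$

The last two arguments are both at least $p$, and their product is $\kappa/S_I\ge\kappa/S\ge p^2$. We can therefore decrease them to a point of the arc $\{uv=\kappa/S,\ u,v\ge p\}$. Its end points are $(p,(1-p)/S)$ and $((1-p)/S,p)$. At both of them $u+v=m/S$, and $u/(u+v)$ is $a$ or $1-a$. Lemma 4.2 and (7) yield

$$J(I)\ge\frac{S_I}S\,m\,\psi_\ell\Big(a,\frac{G(I)}{S_I}\Big).$$

By (11), the weights $S_I/S$ sum to at most one. Assigning the remaining weight to $g=0$ and using convexity, we obtain $\varepsilon>J(\Pi)\ge m\,\psi_\ell(a,r/S)$. Letting $\varepsilon\downarrow\mathrm{Reg}_\ell(c)$ and $r\uparrow R$ proves (9), by lower semicontinuity.

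For sharpness, let $h$ attain $\psi_\ell(a,R/S)$, and let $\mu$ be uniform on $[0,1]$. Set $\eta=1$ on $[0,1-m)$ and $\eta(1-m+mt)=h(t)$ for $t\in[0,1]$. The prior is $1-m+ma=p$. The interval $I=[1-m,1]$ has

$$S_I=S,\qquad G(I)=R,\qquad J(I)=m\,\psi_\ell(a,R/S),$$

its complement has $G=J=0$, and $L^*_{\rm rank}=\rho_I=(S-R)/2$. Theorem 3.1(b) gives classifiers with the prescribed $R$ and $S$ whose classification regret approaches $J(I)$.

Since $m^2a(1-a)=\kappa S$, Lemma 4.1 turns (9) into (10). Letting $R\to0$ with $p$ and $S$ fixed shows that the coefficients are optimal. $\square$

### 4.2. Balancing

As Kotłowski et al. (2011) observed, the balanced loss under $P$ is the ordinary loss under the distribution with the same class conditionals and prior $1/2$. Rank risks do not depend on the prior. Setting $p=1/2$ in (10) thus gives the following strengthening of (1).

**Corollary 4.1.** *For every distribution and classifier, the balanced regrets satisfy*

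$$\mathrm{Reg}_{\rm rank}(c)\le\sqrt{\tfrac83}\;S^{3/4}\sqrt{\mathrm{Reg}_{\exp}(c)},\qquad\mathrm{Reg}_{\rm rank}(c)\le\sqrt{\tfrac43S(1+S)}\;\sqrt{\mathrm{Reg}_{\log}(c)}.$$

*Both factors are optimal for every $S\in(0,1]$.*

Since $S\le2L_{\rm rank}(c)$, the factors can be bounded from the AUC of the classifier alone. Table 1 lists some values.

*Table 1. The factor multiplying the square root of the balanced regret.*

| Loss | Bound (1) | $S=1$ | $S=0.4$ | $S=0.1$ | $S=0.02$ |
|---|---|---|---|---|---|
| Exponential | 2.12 | 1.63 | 0.82 | 0.29 | 0.09 |
| Logistic | 2.00 | 1.63 | 0.86 | 0.38 | 0.16 |

The rate also changes. Substituting $S=2L^*_{\rm rank}+R\le\max\{4L^*_{\rm rank},2R\}$ gives, with absolute constants,

$$\mathrm{Reg}_{\rm rank}=O\Big((L^*_{\rm rank})^{3/4}\sqrt{\mathrm{Reg}_{\exp}}+\mathrm{Reg}_{\exp}^2\Big),\qquad\mathrm{Reg}_{\rm rank}=O\Big(\sqrt{L^*_{\rm rank}\,\mathrm{Reg}_{\log}}+\mathrm{Reg}_{\log}\Big).$$

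For comparison, passing through the pairwise exponential loss (Kotłowski et al., 2011; Mao et al., 2025) puts a factor of order $L_{\exp}(c)^{1/2}$ in front of $\sqrt{\mathrm{Reg}_{\exp}(c)}$. Our factor is $O(L_{\exp}(c)^{3/2})$, because

$$L_{\rm rank}(c)\le\mathbb E[e^{-c}\mid y=1]\;\mathbb E[e^{c}\mid y=-1]\le L_{\exp}(c)^2.$$

## 5. The Case of Low Noise

We return to a general monotone loss and assume that $H$ is $\lambda$-strongly concave. Both losses of Section 4 satisfy this with $\lambda=4$. For $\alpha\in(0,1]$ and $B>0$, consider the conditions

$$\mu(|\eta-q|\le\delta)\le B\delta^\alpha\quad\text{for all }q\in[0,1],\ \delta>0, \tag{12}$$

$$(\mu\otimes\mu)(|\eta-\eta'|\le\delta)\le B\delta^\alpha\quad\text{for all }\delta>0. \tag{13}$$

Up to the value of $B$, (12) is the condition under which Agarwal (2014) obtains the exponent $(1+\alpha)/(2+\alpha)$. It implies (13). We obtain a larger exponent even under the weaker condition.

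**Theorem 5.1.** *Under (12) and (13), respectively, every classifier satisfies*

$$\mathrm{Reg}_{\rm rank}(c)\le\frac B\kappa\Big(\frac{2\,\mathrm{Reg}_\ell(c)}\lambda\Big)^{\frac{1+\alpha}2}, \tag{14}$$

$$\mathrm{Reg}_{\rm rank}(c)\le\frac{2\sqrt3\,B}\kappa\Big(\frac{2\,\mathrm{Reg}_\ell(c)}{\lambda\sqrt B}\Big)^{\frac{1+\alpha}{2+\alpha/2}}. \tag{15}$$

*For the exponential and logistic losses and every $\alpha$, neither exponent can be increased, even with a different constant depending on $\alpha,B,p$. For these losses and $\alpha=1$, the numerical constant in the linear bound (14) is also optimal.*

*Proof.* By Theorem 3.1(a), it suffices to prove the bounds with $G(\Pi)$ and $J(\Pi)$ in place of the two regrets. Let $\sigma_I^2$ be the variance of $Q$ on $I$, which is positive under either condition. By (4) and strong concavity,

$$G(\Pi)\le\frac1{\sqrt3\,\kappa}\sum_Im_I^2\sigma_I,\qquad E:=\sum_Im_I\sigma_I^2\le\frac{2J(\Pi)}\lambda.$$

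Under (12), the increasing rearrangement of $|Q-q_I|$ on $I$ is at least $(s/B)^{1/\alpha}$ at $s\in(0,m_I)$. Integrating its square gives $\sigma_I^2\ge\frac\alpha{2+\alpha}(m_I/B)^{2/\alpha}$. By Bernoulli's inequality $(1+2/\alpha)^\alpha\le3$, so $m_I\le\sqrt3\,B\sigma_I^\alpha$. Jensen's inequality now proves (14):

$$G(\Pi)\le\frac B\kappa\sum_Im_I\sigma_I^{1+\alpha}\le\frac B\kappa E^{(1+\alpha)/2}.$$

Now assume (13). By Chebyshev's inequality, $|Q(s)-Q(t)|\le2\sigma_I$ on at least half of $I\times I$. Hence, for all $\delta>0$,

$$\sum_{\sigma_I\le\delta}m_I^2\le2B(2\delta)^\alpha\le4B\delta^\alpha.$$

In particular, $m_I\le2\sqrt B\,\sigma_I^{\alpha/2}$. Separating the intervals with $\sigma_I\le\delta$ from the others,

$$\sum_Im_I^2\sigma_I\le4B\delta^{1+\alpha}+2\sqrt B\,\delta^{\alpha/2-1}E.$$

The choice $\delta^{2+\alpha/2}=E/\sqrt B$ makes the right-hand side equal to $6B\delta^{1+\alpha}$, which proves (15).

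For sharpness, we specify laws of $\eta$ on $[\frac14,\frac34]$ that are symmetric about $\frac12$, realize them on an atomless space, and apply Theorem 3.1(b). On this range $|H''|$ is bounded, so $J(I)=O(m_I\sigma_I^2)$. The conditions need only be checked for $\delta\le1$.

*Exponent in (14).* Divide $[\frac14,\frac34]$ into $n$ equal cells. Spread mass $1/n$ uniformly over the central subinterval of length $w=n^{-1/\alpha}/2$ in each cell. A window of length $2\delta$ has mass at most

$$(4n\delta+2)\,n^{-1}\min\{1,2\delta/w\}\le4\delta+2n^{-1}(2\delta/w)^\alpha\le12\,\delta^\alpha.$$

The partition into $n$ equal intervals has $G=2w/(3n)=\Theta(w^{1+\alpha})$ and $J=O(w^2)$. Let $n\to\infty$.

*Exponent in (15).* For $w\le\frac14$, mix the uniform law on $[\frac12-w,\frac12+w]$, with weight $w^{\alpha/2}$, and the uniform law on $[\frac14,\frac34]$. The probability in (13) is at most $4\delta+w^\alpha\min\{1,\delta/w\}\le5\delta^\alpha$. On the interval $I=\{|Q-\frac12|\le w\}$, the values of $Q$ are uniformly distributed and $m_I=\Theta(w^{\alpha/2})$. Thus $G(I)=\Theta(w^{1+\alpha})$ and $J(I)=\Theta(w^{2+\alpha/2})$. Cut the rest of $[0,1]$ so finely that $J(\Pi)\le2J(I)$, and let $w\to0$.

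*Constant for $\alpha=1$.* Let $\eta$ be uniform on $[\frac12-w,\frac12+w]$, so that $B=1/w$. The partition with a single interval has $G=4w/3$ and $J=(1+o(1))\,2w^2/3$. The ratio of the two sides of (14) tends to $1$ as $w\to0$. $\square$

## 6. Conclusions

For every monotone univariate loss, the worst rank regret compatible with a given classification regret is approached by reversing consecutive blocks of the optimal ranking. This gives the exact regret bound for each distribution with an atomless marginal, and an upper bound for all others. For the exponential and logistic losses, it yields bounds that are optimal at every prior and every level of Bayes risk, as well as the optimal low-noise exponents.

All regrets here are measured against the Bayes optimum. We do not know whether a comparable description exists for regret relative to a restricted class of classifiers.
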